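\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\base}{\textsc{KernelRec}}
\newcommand{\main}{\textsc{LatentRec}}

\title{Near-Optimal Sequential Recommendations in Polynomial Time:\\ Exploiting Latent Factors Without Learning Them}
\author{Claude}
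\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a recommendation system in which each of $N$ users receives one new item per time-step and reports whether they like it. Karzand and Bresler found the optimal regret when users and items fall into types with independent random preferences, and asked about more realistic preference matrices. We treat latent factor models: a user likes an item when the inner product of their hidden vectors in $\R^d$ is positive or, more generally, when a neural network of fixed architecture accepts the pair. The vectors are arbitrary, provided that each user likes a fraction $\nu$ of the items. We give one polynomial-time algorithm, which is told nothing about the model and makes $O((N+T)\log(N+T))$ disliked recommendations in expectation over $T$ time-steps. This is optimal up to the logarithm. The constant depends only on $\nu$ and on the dimension or architecture. For inner products it is polynomial in $d$ and $1/\nu$ if mixtures of users also like a fraction $\nu$ of the items, as happens for every symmetric item distribution. Fitting these models is NP-hard already in dimension three, and the algorithm does not fit them. It relies on one-sided versions of Forster's theorem, which show that every user has a supply of liked items that is easy to learn.
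\end{abstract}

\section{Introduction}

Many recommendation systems describe each user and each item by a short vector, and predict a preference from the two vectors through an inner product~\cite{KBV} or a neural network~\cite{NCF}. The vectors are not observed. They have to be inferred from reactions to earlier recommendations, and every disliked recommendation has a cost. Suppose that such a model is correct. How many bad recommendations must an efficient algorithm make?

We show that the answer is nearly as small as it could be: on average $O(\log N)$ for each of $N$ users over their first $N$ recommendations. The dimension of the model affects only the constant. Our starting point is an observation of Karzand and Bresler~\cite{KB}, that an optimal algorithm may leave much of the preference matrix unlearned. In their setting this saves exploration. In ours it also makes the problem computationally tractable.

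\subsection{From Types to Latent Factors}

We use the protocol and the notion of regret of~\cite{BK,KB}. In those papers there are $q_U$ user types and $q_I$ item types, and the preferences of user types for item types are independent fair signs. The main theorem of~\cite{KB} says that, up to logarithmic factors, the least possible number of dislikes in $T$ time-steps is
\begin{equation}\label{e:KB}
N+T+\min\{q_UT,\ \sqrt{q_Uq_IT}\}.
\end{equation}
The authors name preference matrices with dependent entries as an important open direction.

Latent factor models are the standard source of such matrices, and counting types says little about them. For generic vectors in $\R^3$ no two users are alike, and there are about $N^2$ item types. With these values, \eqref{e:KB} is of the trivial order $NT$ for all $T\le N$. Merging types that are only approximately equal helps, but the known guarantees then have the dimension in the exponent of $T$~\cite{BSV}. One could instead fit the vectors to the feedback. However, deciding whether a sign matrix has a representation in dimension three is NP-hard~\cite{Basri,BhK}.

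\subsection{Our Contributions}

Our main result, Theorem~\ref{t:main}, is a polynomial-time algorithm whose regret per user is $O((1+T/N)\log(N+T))$ in every latent factor model of fixed complexity. No margin, separation, incoherence or smoothness is assumed. The proof has two parts, joined by a parameter that we call the \emph{positive margin}.

The first part is geometric. Forster's theorem~\cite{Forster} shows that a sign matrix of dimension $d$ can be represented with a large margin on a noticeable fraction of its entries. This does not suffice for recommendation, because those entries might all be dislikes. We show how to put the margin on the likes, for all users at once. In general this costs a factor exponential in $d$. Under a convexity condition it costs only a polynomial factor.

The second part is algorithmic. We show that a simple rule, based on the matrix exponential of a signed graph of past ratings, has small regret whenever the positive margin is large. Its guarantee degrades linearly if the model is wrong on a small fraction of the entries. A variant handles noisy feedback.

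\subsection{Comparison to Related Work}

Online collaborative filtering without repetition has mostly been analyzed for clustered users or items~\cite{BCS,BK,KB,Ariu,Blocked}. Pasteris et al.~\cite{Pasteris} allow arbitrary biclustered matrices and their perturbations. Bresler, Shah and Voloch~\cite{BSV} allow an item distribution of doubling dimension $d$, and obtain regret $\widetilde O(T^{(d+1)/(d+2)})$ per user up to a horizon that depends on $N$. Work on low-rank bandits, such as~\cite{JP}, assumes that the matrix of mean ratings itself has low rank. The signs of a low-rank matrix can have full rank. One-bit matrix completion~\cite{DPVW} does observe signs, but it is offline and relies on noise added before the sign is taken.

The number of sign matrices of dimension $d$ is small~\cite{SAJ}, so near-linear mistake bounds are to be expected with unlimited computation. The closest efficient methods come from online matrix prediction~\cite{HKS,HPP}. Herbster, Pasteris and Pontil~\cite{HPP} predict an $n\times n$ matrix with $O(n\log n/\gamma^2)$ mistakes if \emph{all} its entries have margin $\gamma$. That margin can be $n^{-\Omega(1)}$ even in dimension three~\cite{HHL,LS}. We know of no earlier polynomial-time algorithm with near-linear total regret for arbitrary latent vectors of fixed dimension.

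Abstention has been used in related problems. Hazan et al.~\cite{Partial} complete the part of a low-rank matrix that a given sampling distribution supports. Diakonikolas et al.~\cite{DKTZ} combine Forster's theorem with abstention to classify most of a point set with few mistakes. In their problem the points are observed and both labels are useful. In ours neither side is observed and only likes are useful.

Low-dimensional sign matrices are known to contain large monochromatic submatrices~\cite{APPRS,FPS}; see~\cite{BHKR} for a recent extension. An exponentially small lower bound on the positive margin, like the one in Theorem~\ref{t:margin}(a), can also be deduced from the density theorem of~\cite{FPS}. Our bound for nonlinear models is a direct application of the cutting lemma of~\cite{CGS}.

Our algorithm has several known ingredients. The update is matrix exponentiated gradient~\cite{TRW} with the second-order correction of~\cite{SL}. Learning from random trials under one-sided feedback goes back to apple tasting~\cite{HLL}. Christiano~\cite{Chr} used online semidefinite learning to compete with unknown groups of users, and exponential graph kernels are an established heuristic for link prediction~\cite{KL}.

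\subsection{Notation}

We write $[a]=\{1,\dots,a\}$ and $z_+=\max\{z,0\}$. The Euclidean norm is $|\cdot|$, and $e_a$ is a standard basis vector. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant whose value may change from line to line.

\section{Model}

\subsection{Problem Setup and Performance Metric}

There are $N\ge2$ users and infinitely many items $i=1,2,\dots$. The preference of user $u$ for item $i$ is $L_{u,i}\in\{+1,-1\}$. As in~\cite{BSV}, the columns $(L_{u,i})_{u\in[N]}$ are i.i.d.\ with an unknown law $\mu$ on $\{\pm1\}^N$.

At time $t$ the algorithm chooses for every user $u$ an item $a_{u,t}$ that $u$ has not received before. All $N$ choices are made before any feedback from time $t$ arrives. They may depend on earlier feedback and on internal randomness. The algorithm then observes each $L_{u,a_{u,t}}$. Its regret is
\[
\reg(T)=\frac1N\,\E\sum_{t=1}^T\sum_{u=1}^N\ind{L_{u,a_{u,t}}=-1}.
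\]

\subsection{User Preferences}\label{s:pref}

Each user has a fixed vector $x_u$, and the items have i.i.d.\ vectors $y_i$ distributed as a random vector $y$. The $x_u$ and the law of $y$ are arbitrary and unknown. Let $0<\nu\le1$. We consider three classes of models.

\paragraph*{(a) Inner-product models.} Here $x_u,y_i\in\R^d$ and $L_{u,i}=\operatorname{sign}\ip{x_u}{y_i}$. For every $u$ we assume $\Pr(\ip{x_u}{y}=0)=0$ and $\Pr(\ip{x_u}{y}>0)\ge\nu$. User thresholds and item biases can be included as extra coordinates. Since the vectors are arbitrary, they may be the outputs of networks of any size.

\paragraph*{(b) Inner-product models with the mixture condition.} These are the models in (a) for which
\begin{equation}\label{e:mix}
\Pr(\ip{w}{y}\ge0)\ge\nu\qquad\text{for every }w\in\conv\{x_1,\dots,x_N\}.
\end{equation}
In words, a user whose taste is a blend of the actual tastes would also accept a fraction $\nu$ of the items. If $y$ and $-y$ have the same law, then \eqref{e:mix} holds with $\nu=1/2$, whatever the users are.

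\paragraph*{(c) Definable models.} Here $L_{u,i}=+1$ exactly when $(x_u,y_i)\in\mathcal R$, and $\Pr((x_u,y)\in\mathcal R)\ge\nu$ for every $u$. The relation $\mathcal R\subseteq\R^a\times\R^b$ is definable in an o-minimal expansion of the real field. By Wilkie's theorem~\cite{Wilkie}, this covers every rule given by a finite formula in arithmetic operations, comparisons and the exponential function. Examples are distance thresholds, polynomial scores, and networks of fixed architecture with ReLU, sigmoid or softmax units. The weights of the network can be appended to $x_u$. Then $\mathcal R$ depends only on the architecture, and each user may have different weights.

\medskip
To allow for misspecification, we say that $\mu$ is \emph{$\varepsilon$-close} to $\mu^\circ$ if there is a coupling of $\ell\sim\mu$ and $\ell^\circ\sim\mu^\circ$ with $\frac1N\sum_u\Pr(\ell_u\ne\ell^\circ_u)\le\varepsilon$.

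\section{Main Result}

\subsection{Conceptual Preliminaries}

A recommender needs less than a classifier does. It needs a score that is never positive on a dislike, and is clearly positive on enough of each user's likes. On all other entries the score may be zero.

\begin{definition}[Positive margin]
A \emph{certificate} for a sign matrix $L$ with $N$ rows is a matrix $W_{u,j}=\ip{\phi_u}{\psi_j}$ of the same size such that $W_{u,j}\le0$ whenever $L_{u,j}=-1$. The vectors $\phi_u,\psi_j$ lie in the unit ball of a Euclidean space of any dimension. The \emph{positive margin} of $\mu$ is
\[
\gamma(\mu)=\max_W\ \min_{u\in[N]}\ \E_{\ell\sim\mu}\big[W_{u,\ell}\,\ind{\ell_u=+1}\big]\ \in[0,1],
\]
where $W$ ranges over the certificates for the matrix whose columns are all $\ell\in\{\pm1\}^N$.
\end{definition}

The certificates for a given matrix form a compact convex set. Indeed, they are the off-diagonal blocks of positive semidefinite matrices with diagonal entries at most one, subject to linear inequalities. In particular the maximum is attained.

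\subsection{Theorem Statement}

The algorithm \main\ is given in Section~\ref{s:alg}. Its only input is $N$. Its running time at step $t$ is bounded by a fixed polynomial in $N$ and $t$, which does not depend on the model.

\begin{theorem}[Main Result]\label{t:main}
For each model of Section~\ref{s:pref} and every $T\ge1$, \main\ achieves
\[
\reg(T)\le K\Big(1+\frac TN\Big)\log(N+T),
\]
with $K$ as follows. The constant $C_{\mathcal R}$ depends only on the relation $\mathcal R$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c}
Model & $K$\\ \hline\hline
(a) Inner product & $C\,d^4\,\nu^{-16d-4}$\\ \hline
(b) Inner product with the mixture condition & $C\,d^6\,\nu^{-3}\log^2(2d/\nu)$\\ \hline
(c) Definable relation & $C_{\mathcal R}\,\nu^{-C_{\mathcal R}}$\\ \hline
\end{tabular}
\end{center}
If $\mu$ is only $\varepsilon$-close to such a model, the bound holds with an additional term $K\varepsilon T$.

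Conversely, for every $\mu$ under which each user dislikes an item with probability at least $\nu$, every algorithm has $\reg(T)\ge\frac\nu2(1+T/N)$.
\end{theorem}

We also treat the noise model described in~\cite{KB}, in which each report is flipped independently with probability $\rho<1/2$. Regret still counts true dislikes.

\begin{corr}[Noisy feedback]\label{c:noise}
For each class of models in Section~\ref{s:pref} there is a polynomial-time algorithm which, given $\rho$, $T$ and the parameters of the class, achieves
\[
\reg(T)\le\frac{C}{1-2\rho}\sqrt{K\,T\Big(1+\frac TN\Big)\log(N+T)}.
\]
\end{corr}

Both statements are proved in Appendix~\ref{s:mainproof}.

\subsection{Discussion of Main Result}

\begin{itemize}
\item Fix the dimension or the architecture, and suppose that each user likes between $\nu$ and $1-\nu$ of the items. Then \main\ is within a factor $O(\log(N+T))$ of optimal on every instance. This holds even in comparison with an algorithm that knows all user vectors and the law of the items.
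\item In case (b) both the regret and the running time are polynomial in all parameters. For example, the total regret is $\widetilde O(d^6(N+T))$ for every symmetric item distribution, however concentrated it is near the users' decision boundaries.
\item The algorithm does not recover the latent vectors, and it need not become able to predict most of the preference matrix. The analysis uses the freedom to choose items in an essential way.
\item Some questions remain open. We do not know whether the logarithm is necessary, or whether an efficient algorithm can have $K$ polynomial in $d$ in case (a). Our lower bound on $K$ is only linear in $d$, up to the logarithm. We make no claim of optimality under noise. We also do not recover \eqref{e:KB} for the model of~\cite{KB}, whose dimension grows with the number of types.
\end{itemize}

\section{Information-theoretic Lower Bound on Regret}

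The lower bound comes from the cost of introducing new items. The argument is the one used for the same purpose in~\cite{BSV,KB}.

\begin{prop}\label{p:lower}
If each user dislikes an item with probability at least $\nu$, then every algorithm has $\reg(T)\ge\frac\nu2(1+T/N)$. For each $d\le N$ there is a model in class (b), with $\nu=1/2$, on which every algorithm has $\reg(T)\ge\frac14(1+dT/N)$.
\end{prop}

\begin{proof}
Call a recommendation at time $t$ \emph{fresh} if nobody received its item before time $t$. Given the past, the column of such an item has law $\mu$. So a fresh recommendation is disliked with probability at least $\nu$. All $N$ recommendations at time $1$ are fresh. At least $T$ distinct items are used, and each is the subject of a fresh recommendation. Hence $N\reg(T)\ge\nu\max\{N,T\}$.

For the second claim, split the users into $d$ nonempty groups and give group $k$ the vector $e_k$. Let $y$ be uniform on $\{\pm1\}^d$. Now call a recommendation fresh if nobody in the same group received its item at an earlier time. Its outcome is a fair sign given the past. There are $N$ fresh recommendations at time $1$, and at least $T$ in each group overall. Hence $N\reg(T)\ge\frac12\max\{N,dT\}$.
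\end{proof}

\section{The Positive Margin of Latent Factor Models}\label{s:margin}

\begin{theorem}\label{t:margin}
The three classes of Section~\ref{s:pref} satisfy, respectively,
\[
\text{(a)}\ \ \gamma(\mu)\ge\frac{\nu^{4d+1}}{4d},\qquad
\text{(b)}\ \ \gamma(\mu)\ge\frac{\nu}{6d^2},\qquad
\text{(c)}\ \ \gamma(\mu)\ge\frac{\nu^{D}}{D},
\]
where $D\ge1$ depends only on $\mathcal R$.
\end{theorem}

\paragraph*{High-level Strategy.}
A linear change of coordinates, followed by normalization, makes the mean square of the inner products at least of order $1/d$ (Section~\ref{s:forster}). We must prevent this mass from sitting on the dislikes. For (b), we group the items into small bundles within which every user's likes outweigh their dislikes, and we normalize each bundle as a whole. For (a), we reweight users and items until the graph of likes is a good expander, so that it carries its share of the mass. For (c), we split the users into boundedly many groups, each of which agrees on many liked items.

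\subsection{Reduction to Finitely Many Items}

Let $L$ be an $N\times m$ sign matrix, and let $\mu_m$ be the empirical distribution of its columns. Define the \emph{value} of a certificate $W$ for $L$ as
\[
\min_u\ \frac1m\sum_{j=1}^mW_{u,j}\ind{L_{u,j}=+1}.
\]
Then $\gamma(\mu_m)$ is at least this value: let $\psi_\ell$ be the average of the $\psi_j$ over the columns equal to $\ell$, or zero if there are none. Also $|\gamma(\mu)-\gamma(\mu_m)|\le\|\mu-\mu_m\|_1$, because the entries of a certificate lie in $[-1,1]$.

Now take the columns of the i.i.d.\ items $y_1,\dots,y_m$, and fix $\nu'<\nu$. Almost surely $\mu_m\to\mu$. Almost surely, too, for all large $m$ the uniform distribution on $y_1,\dots,y_m$ satisfies the assumptions of the class with $\nu'$ in place of $\nu$. For \eqref{e:mix} this uses the uniform law of large numbers for halfspaces~\cite{VC}. The claimed bounds are continuous in $\nu$. It therefore suffices to construct a certificate of the claimed value when $y$ is uniform on a list $y_1,\dots,y_m$, and we may take $m$ large. We assume this for the rest of the section.

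\subsection{Isotropic Position}\label{s:forster}

The next lemma is a matrix form of the theorem of Forster~\cite{Forster} and Barthe~\cite{Barthe}. A small perturbation removes the need for general position.

\begin{lemma}\label{l:forster}
Let $B_1,\dots,B_k$ be positive semidefinite $d\times d$ matrices with $x_u^\top B_rx_u>0$ for all $u$ and $r$. Let $(p_r)$ be a probability vector. There are an invertible matrix $A$ and positive numbers $c_r\ge\tr(AB_rA^\top)$ such that
\[
\sum_{r=1}^kp_r\,\frac{x_u^\top B_rx_u}{c_r\,|A^{-\top}x_u|^2}\ge\frac{3}{4d}\qquad\text{for every }u.
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ so small that $B_r'=B_r+\delta I$ satisfies $x_u^\top B_rx_u\ge\frac34x_u^\top B_r'x_u$ for all $u,r$. The function $F(A)=\sum_rp_r\log\tr(AB_r'A^\top)$ is at least $\log(\delta\|A\|_F^2)$. It therefore attains its minimum on the closed set $\{\det A=1\}$. Let $A$ be a minimizer, and put
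\[
c_r=\tr(AB_r'A^\top),\qquad S=\sum_rp_r\,AB_r'A^\top/c_r .
\]
If $H$ is symmetric with trace zero, then $\det(e^{sH}A)=1$ for all $s$. Differentiating $F(e^{sH}A)$ at $s=0$ gives $\tr(HS)=0$. Thus $S$ is a multiple of the identity, and $\tr S=1$ gives $S=I/d$. Evaluating this quadratic form at $A^{-\top}x_u$ gives $\sum_rp_r\,x_u^\top B_r'x_u/c_r=|A^{-\top}x_u|^2/d$. The choice of $\delta$ finishes the proof.
\end{proof}

\subsection{Bundles of Items: Proof of Theorem~\ref{t:margin}(b)}

A \emph{bundle} is a nonempty set $\tau\subseteq[m]$ of at most $d+1$ items, with weights $s_j>0$, such that
\begin{equation}\label{e:bundle}
\sum_{j\in\tau}s_j\ip{x_u}{y_j}\ge0\qquad\text{for every user }u.
\end{equation}

\paragraph*{There are many disjoint bundles.}
We extract them greedily, as in Birch's argument for partitions of point sets~\cite{Birch}. Suppose that fewer than $\nu m$ items have been used, and let $J$ be the set of the others. By \eqref{e:mix},
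\[
\min_{w\in\conv\{x_u\}}\ \max_{j\in J}\ \ip{w}{y_j}\ge0.
\]
By the minimax theorem there is $z\in\conv\{y_j:j\in J\}$ with $\ip{x_u}{z}\ge0$ for all $u$. By Carath\'eodory's theorem, $z$ is a convex combination of at most $d+1$ of these items, and they form a new bundle. In this way we obtain $k\ge\nu m/(d+1)$ disjoint bundles.

\paragraph*{Normalizing the bundles.}
For each bundle let $B_\tau=\sum_{j\in\tau}s_j^2y_jy_j^\top$. No inner product $\ip{x_u}{y_j}$ vanishes, so Lemma~\ref{l:forster} applies to these matrices with weights $1/k$. Set
\[
\phi_u=\frac{A^{-\top}x_u}{|A^{-\top}x_u|},\qquad
\psi_j=\frac{s_jAy_j}{\sqrt{c_\tau}}\quad(j\in\tau),
\]
and set $\psi_j=0$ for items in no bundle. We have $\sum_{j\in\tau}|\psi_j|^2=\tr(AB_\tau A^\top)/c_\tau\le1$, and
\[
W_{u,j}=\ip{\phi_u}{\psi_j}=\frac{s_j\ip{x_u}{y_j}}{\sqrt{c_\tau}\,|A^{-\top}x_u|}\qquad(j\in\tau).
\]
So $W$ is a certificate, and $W_{u,j}\ind{L_{u,j}=+1}=(W_{u,j})_+$.

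For a fixed user the denominator is constant on each bundle. Hence \eqref{e:bundle} gives $\sum_{j\in\tau}W_{u,j}\ge0$, and therefore
\[
\sum_{j\in\tau}(W_{u,j})_+\ge\frac12\sum_{j\in\tau}|W_{u,j}|\ge\frac12\sum_{j\in\tau}W_{u,j}^2
=\frac12\cdot\frac{x_u^\top B_\tau x_u}{c_\tau|A^{-\top}x_u|^2}.
\]
Sum over the bundles and use Lemma~\ref{l:forster}. The value of $W$ is at least
\[
\frac1m\cdot\frac{3k}{8d}\ge\frac{3\nu}{8d(d+1)}\ge\frac{\nu}{6d^2}.
\]
This proves part (b).\qed

\begin{remark}
Suppose that the users can be split into $q$ groups, each of which satisfies \eqref{e:mix} on its own. Place the $q$ certificates in orthogonal subspaces and divide the item vectors by $\sqrt q$. This gives $\gamma(\mu)\ge\nu/(6d^2\sqrt q)$. The algorithm does not need to know the groups.
\end{remark}

\subsection{Reweighting to an Expander: Proof of Theorem~\ref{t:margin}(a)}

Let $\chi(u,j)=\ind{L_{u,j}=+1}$ and let $\kappa$ be uniform on $[m]$. The certificates form a compact convex set. By the minimax theorem it suffices to find, for each distribution $\pi$ on the users, a certificate $W'$ with
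\begin{equation}\label{e:goal}
\E_{\pi\times\kappa}[W'\chi]\ge\nu^{4d+1}/(4d).
\end{equation}
Users with $\pi(u)=0$ can be given the zero vector, so assume that $\pi$ has full support.

Put $\alpha=1/(2d)$ and $p=1+\alpha$. Let $f:[N]\to[0,\infty)$ and $h:[m]\to[0,\infty)$ attain
\[
\Lambda=\max\big\{\E_{\pi\times\kappa}[f(u)h(j)\chi(u,j)]\ :\ \E_\pi f^p=\E_\kappa h^p=1\big\}.
\]
The constant functions show that $\Lambda\ge\nu$. Define the probability distributions
\[
\pi'=f^p\pi,\qquad\kappa'=h^p\kappa,\qquad
\omega(u,j)=\pi(u)\kappa(j)f(u)h(j)\chi(u,j)/\Lambda.
\]
Note that $\omega$ is supported on the likes.

\paragraph*{Consequences of optimality.}
This step adapts the classical derivation of a correlation bound from hypercontractivity~\cite{AG}. Take any functions $a(u)$, $b(j)$ and any $s\in\R$. After normalization, the pair $(fe^{sa},he^{sb})$ competes in the definition of $\Lambda$. Hence
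\[
\log\E_\omega e^{s(a+b)}\le\frac1p\log\E_{\pi'}e^{psa}+\frac1p\log\E_{\kappa'}e^{psb},
\]
with equality at $s=0$.

The first derivatives at zero must agree, so $\omega$ has marginals $\pi'$ and $\kappa'$. When $f(u)>0$, the identity for the first marginal reads $f(u)^\alpha=\E_\kappa[h(j)\chi(u,j)]/\Lambda$. The right side is at most $1/\Lambda$, since $\E_\kappa h\le(\E_\kappa h^p)^{1/p}=1$. The same argument applies to $h$. Thus
\begin{equation}\label{e:sup}
f\le\Lambda^{-2d},\qquad h\le\Lambda^{-2d}.
\end{equation}

Comparing second derivatives gives $\Var_\omega(a+b)\le p(\Var_{\pi'}a+\Var_{\kappa'}b)$. Equivalently, $2\Cov_\omega(a,b)\le\alpha(\Var_{\pi'}a+\Var_{\kappa'}b)$. Replacing $b$ by $-b$, we obtain
\begin{equation}\label{e:expand}
\E_{\pi'\times\kappa'}[ab]-\E_\omega[ab]\le\frac\alpha2\big(\E_{\pi'}a^2+\E_{\kappa'}b^2\big).
\end{equation}

\paragraph*{The certificate.}
Apply Lemma~\ref{l:forster} to the matrices $y_jy_j^\top$ with weights $\kappa'(j)$. Let
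\[
\phi_u=A^{-\top}x_u/|A^{-\top}x_u|,\qquad\psi_j=Ay_j/\sqrt{c_j},\qquad W_{u,j}=\ip{\phi_u}{\psi_j}.
\]
These vectors lie in the unit ball, $W$ has the same signs as $L$, and $\E_{\pi'\times\kappa'}W^2\ge3/(4d)$.

The number $W_{u,j}^2$ is the entrywise inner product of $\phi_u\phi_u^\top$ and $\psi_j\psi_j^\top$. Both matrices have Frobenius norm at most one. Apply \eqref{e:expand} to each of their $d^2$ entries and add the results. This gives
\[
\E_\omega W^2\ge\E_{\pi'\times\kappa'}W^2-\alpha\ge\frac1{4d}.
\]
On the support of $\omega$ we have $0<W\le1$, so $\E_\omega W\ge1/(4d)$ as well.

Finally, let $W'_{u,j}=\ip{\Lambda^{2d}f(u)\phi_u}{\Lambda^{2d}h(j)\psi_j}$. By \eqref{e:sup} this is a certificate, and
\[
\E_{\pi\times\kappa}[W'\chi]=\Lambda^{4d+1}\,\E_\omega W\ge\nu^{4d+1}/(4d).
\]
This is \eqref{e:goal}.\qed

\subsection{Cuttings: Proof of Theorem~\ref{t:margin}(c)}

An item vector $y$ \emph{crosses} a set $\Delta\subseteq\R^a$ if $(x,y)\in\mathcal R$ for some but not all $x\in\Delta$. We use the following case of the distal cutting lemma of Chernikov, Galvin and Starchenko. It applies because o-minimal structures are distal.

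\begin{theorem}[{\cite[Sections 2 and 3]{CGS}}]\label{t:cut}
Let $\mathcal R\subseteq\R^a\times\R^b$ be definable in an o-minimal expansion of the real field. There are constants $C_0,D_0$ with the following property. For every set of $m$ points of $\R^b$ and every $1<r<m$, the space $\R^a$ can be covered by at most $C_0r^{D_0}$ sets, each crossed by at most $m/r$ of the points.
\end{theorem}

Append to the item vectors a coordinate that $\mathcal R$ ignores, so that $y_1,\dots,y_m$ can be made distinct. Take $m>r=2/\nu$, and let $\Delta_1,\dots,\Delta_k$ be the resulting cover. For each user choose an index $c(u)$ with $x_u\in\Delta_{c(u)}$. Call item $j$ \emph{safe} for $c$ if $(x,y_j)\in\mathcal R$ for all $x\in\Delta_c$. In $\R^k$, set
\[
\phi_u=e_{c(u)},\qquad\psi_j=k^{-1/2}\sum_{c:\ j\text{ is safe for }c}e_c .
\]
Then $\ip{\phi_u}{\psi_j}$ equals $k^{-1/2}$ if $j$ is safe for $c(u)$, and is zero otherwise. In particular it is zero on every dislike. An item that $u$ likes is safe for $c(u)$ unless it crosses $\Delta_{c(u)}$. So at least $\nu m/2$ items are safe for $c(u)$, and the value of the certificate is at least $\nu/(2\sqrt k)$. Since $k\le C_0(2/\nu)^{D_0}$, part (c) follows.\qed

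\section{The Recommendation Algorithm}\label{s:alg}

\subsection{Overview of Algorithm}

The basic routine, \base, is given a guess $g$ for the positive margin. It keeps a signed graph on the users and items, and scores each pair by a matrix exponential of this graph. The score adds up contributions from walks of all lengths. Walks of length three are the ones used by user-user and item-item collaborative filtering.

If a user has many high-scoring items left, the algorithm \emph{exploits} by recommending one of them. Otherwise it \emph{explores} by recommending a random low-scoring item. Only surprises enter the graph. A dislike during exploitation adds a negative edge, and a like during exploration adds a positive edge.

Each kind of step pays for itself. A dislike during exploitation reveals an entry on which the score is larger than the certificate by order $g$. During exploration most of the user's scores are small, so on a random liked item the certificate is on average larger than the score. A potential argument bounds the total of these discrepancies. No item is given to two users at the same time, and this lets all $N$ ratings from one time-step be processed in a single update.

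\subsection{Algorithm Pseudocode}

Matrices are indexed by the disjoint union of the users and the items. For noiseless feedback, take $\rho=0$.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1: }$\base(g,\eta,\rho)$
\smallskip\hrule\medskip
\noindent Set $Q_1=0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $m_t=\lceil16(N+t)/g\rceil$ and $X_t=\exp(Q_t)$. For $u\in[N]$ and $i\in[m_t]$, compute a score within $g/16$ of $X_t(u,i)$.
\item For $u=1,\dots,N$ in turn, let $\mathcal A$ be the set of items in $[m_t]$ that $u$ has never received and that have not yet been assigned at time $t$. Let $\mathcal G$ be the set of items in $\mathcal A$ whose score for $u$ is at least $g/8$.
\begin{itemize}
\item If $|\mathcal G|\ge gm_t/16$, \emph{exploit}: choose $a_{u,t}$ uniformly from $\mathcal G$.
\item Otherwise \emph{explore}: choose $a_{u,t}$ uniformly from $\mathcal A\setminus\mathcal G$.
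\end{itemize}
\item Receive the reports $Y_{u,t}\in\{\pm1\}$, and set
\[
w_{u,t}=\frac12\Big(1+\frac{Y_{u,t}}{1-2\rho}\Big)-\ind{u\text{ exploits at time }t}.
\]
\item Let $E_t=\sum_uw_{u,t}\big(e_ue_{a_{u,t}}^\top+e_{a_{u,t}}e_u^\top\big)$ and $Q_{t+1}=Q_t+\eta E_t-\eta^2E_t^2$.
\end{enumerate}
\hrule\bigskip

The full algorithm tries all guesses and balances their dislikes. Pasteris et al.~\cite{Pasteris} combine two recommenders in a similar way.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 2: }$\main(N)$
\smallskip\hrule
\begin{enumerate}
\item Let $J=\lceil\log_2N\rceil$. For $j\in[J]$, create a copy of $\base(2^{-j},2^{-j}/32,0)$. Copy $j$ has its own clock and its own randomness, and it uses only the items congruent to $j$ modulo $J$.
\item At each time, let $D_j$ be the number of dislikes that copy $j$ has received so far. Choose $j$ minimizing $j^2(D_j+N)$, and let that copy carry out its next step for all users.
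\end{enumerate}
\hrule\bigskip

\begin{remark}[Running time]\label{r:time}
The matrix $Q_t$ vanishes outside the block indexed by the users and $[m_t]$, so only this block needs to be exponentiated. For the step sizes used below, $\|Q_t\|\le t$. A Taylor polynomial of degree $O(t+\log(1/g))$ then gives the required accuracy. In \main\ we have $1/g\le2N$, and all numbers are rationals of polynomial length. So step $t$ takes time polynomial in $N$ and $t$.
\end{remark}

\subsection{Upper Bound on Regret}

The following two theorems hold for every preference distribution. They are proved in Appendix~\ref{s:analysis}. In both, $\mu$ is $\varepsilon$-close to a law $\mu^\circ$.

\begin{theorem}\label{t:base}
Let $0<g\le\gamma(\mu^\circ)$ and $0<\eta\le(1-2\rho)g/32$. Put $\sigma^2=\rho(1-\rho)/(1-2\rho)^2$ and $n=N+m_T$, so that $n\le17(N+T)/g$. With flip probability $\rho$, algorithm $\base(g,\eta,\rho)$ satisfies
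\[
N\reg(T)\le\frac{32}{g}\Big(\frac{n\log n}{2\eta}+\eta\sigma^2NT+\frac T{16}\Big)+\frac{512\,\varepsilon NT}{g^2}.
\]
\end{theorem}

\begin{theorem}\label{t:upper}
Let $0<\gamma\le\gamma(\mu^\circ)$. With noiseless feedback, \main\ satisfies
\[
\reg(T)\le C\log^2\Big(\frac2\gamma\Big)\left[\Big(1+\frac TN\Big)\frac{\log(N+T)}{\gamma^3}+\frac{\varepsilon T}{\gamma^2}\right].
\]
\end{theorem}

\appendix

\section{Performance Analysis}\label{s:analysis}

We first prove Theorem~\ref{t:base}. Couple $L$ with a matrix $L^\circ$ so that the pairs of columns are i.i.d.\ copies of the coupling in the definition of $\varepsilon$-closeness. Fix vectors $\phi_u,\psi_\ell$ attaining $\gamma(\mu^\circ)$. For an item $i$, write $\psi_i$ for the vector assigned to its column in $L^\circ$, and let $W_{u,i}=\ip{\phi_u}{\psi_i}$. Define the \emph{progress} made by user $u$ at time $t$ as
\[
P_{u,t}=w_{u,t}\big(W_{u,a_{u,t}}-X_t(u,a_{u,t})\big)-\eta w_{u,t}^2 .
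\]
We bound the total progress from above. We then show that dislikes force progress in expectation.

\subsection{Bounding the Total Progress}

\begin{lemma}\label{l:potential}
On every run, $\sum_{t\le T}\sum_uP_{u,t}\le n\log n/(2\eta)$.
\end{lemma}

\begin{proof}
Index all matrices by the users and the items in $[m_T]$, so that they are $n\times n$. By Remark~\ref{r:time}, this does not change any entry that the algorithm uses.

The pairs $(u,a_{u,t})$ at a fixed time are disjoint. Hence the nonzero eigenvalues of $E_t$ are among the numbers $\pm w_{u,t}$, and
\begin{equation}\label{e:square}
E_t^2=\sum_uw_{u,t}^2\big(e_ue_u^\top+e_{a_{u,t}}e_{a_{u,t}}^\top\big).
\end{equation}
Since $|w_{u,t}|\le1/(1-2\rho)$, we have $\|\eta E_t\|\le1/2$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$, and so $\exp(\eta E_t-\eta^2E_t^2)\preceq I+\eta E_t$. The Golden--Thompson inequality states that $\tr e^{G+H}\le\tr(e^Ge^H)$ for symmetric $G,H$. It gives
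\[
\tr X_{t+1}\le\tr\big(X_t(I+\eta E_t)\big)=\tr X_t+2\eta\sum_uw_{u,t}X_t(u,a_{u,t}).
\]
Since $X_1=I$, it follows that
\begin{equation}\label{e:up}
\tr X_{T+1}\le n+2\eta\sum_{t,u}w_{u,t}X_t(u,a_{u,t}).
\end{equation}

Let $Z$ be the Gram matrix of the $n$ vectors $\phi_u,\psi_i$. It is positive semidefinite, with diagonal entries at most one. By \eqref{e:square},
\begin{equation}\label{e:down}
\tr(ZQ_{T+1})\ge2\eta\sum_{t,u}\big(w_{u,t}W_{u,a_{u,t}}-\eta w_{u,t}^2\big).
\end{equation}
Let $\lambda$ be the largest eigenvalue of $Q_{T+1}$. Since $\tr Z\le n$ and $n\ge3$,
\[
\tr(ZQ_{T+1})-\tr X_{T+1}\le n\lambda_+-e^\lambda\le n\log n-n.
\]
Subtracting \eqref{e:up} from \eqref{e:down} now gives $2\eta\sum_{t,u}P_{u,t}\le n\log n$.
\end{proof}

\subsection{Dislikes Force Progress}

Two averages over the item pool enter the next lemma:
\[
M_{u,t}=\frac1{m_t}\sum_{i\le m_t}W_{u,i}\ind{L^\circ_{u,i}=+1},\qquad
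\beta_{u,t}=\frac1{m_t}\sum_{i\le m_t}\ind{L_{u,i}\ne L^\circ_{u,i}}.
\]
Let $\mathcal F_{u,t}$ be generated by the whole of $L$ and $L^\circ$, by the history before time $t$, and by the items assigned at time $t$ to users $1,\dots,u-1$. It determines $X_t$, both averages, and the sets $\mathcal A,\mathcal G$ of user $u$.

\begin{lemma}\label{l:progress}
For all $u$ and $t$,
\[
\E[P_{u,t}\mid\mathcal F_{u,t}]\ge\frac g{32}\Pr\big(L_{u,a_{u,t}}=-1\mid\mathcal F_{u,t}\big)-\eta\sigma^2-\frac{16\beta_{u,t}}g-2\Big(\frac g2-M_{u,t}\Big)_+ .
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{u,t}$ and on $a_{u,t}=i$. The weight $w_{u,t}$ then has variance $\sigma^2$. Its mean is $\bar w_i=\ind{L_{u,i}=+1}$ if $u$ explores, and $\bar w_i=-\ind{L_{u,i}=-1}$ if $u$ exploits. The conditional mean of $P_{u,t}$ is therefore $\bar P_i-\eta\sigma^2$, where
\[
\bar P_i=\bar w_i\big(W_{u,i}-X_t(u,i)\big)-\eta\bar w_i^2.
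\]
It remains to average $\bar P_i$ over the choice of $i$. We drop the subscripts of $M$ and $\beta$, and we use $\eta\le g/32$.

\emph{Exploitation.} Each $i\in\mathcal G$ has $X_t(u,i)\ge g/16$. If $i$ is liked, then $\bar P_i=0$. If $i$ is disliked, then $W_{u,i}\le\ind{L_{u,i}\ne L^\circ_{u,i}}$ by the definition of a certificate. In both cases
\[
\bar P_i\ge\frac g{32}\ind{L_{u,i}=-1}-\ind{L_{u,i}\ne L^\circ_{u,i}}.
\]
Since $|\mathcal G|\ge gm_t/16$, the last indicator has average at most $16\beta/g$ over $\mathcal G$. This proves the claim in this case.

\emph{Exploration.} Let $\mathcal S=\mathcal A\setminus\mathcal G$. At most $N+t\le gm_t/16$ items of $[m_t]$ lie outside $\mathcal A$, and $|\mathcal G|<gm_t/16$. So $\mathcal S$ omits at most $gm_t/8$ items of $[m_t]$. In particular $\mathcal S$ is nonempty and $1\le m_t/|\mathcal S|\le2$. Put $\delta=(g/2-M)_++\beta$. Since $|W_{u,i}|\le1$,
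\[
\sum_{i\in\mathcal S}W_{u,i}\ind{L_{u,i}=+1}\ge m_t\Big(M-\beta-\frac g8\Big)\ge m_t\Big(\frac{3g}8-\delta\Big).
\]
Each $i\in\mathcal S$ has $X_t(u,i)+\eta\le3g/16+g/32=7g/32$. Hence
\[
\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\bar P_i\ge\frac{3g}8-2\delta-\frac{7g}{32}\ge\frac g{32}-2\delta.
\]
The claim follows, because a probability is at most one and $2\beta\le16\beta/g$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:base}}

The variable $M_{u,t}$ is an average of $m_t$ i.i.d.\ variables in $[-1,1]$, whose mean is at least $g$. For every real $z$ we have $(z-g/2)_+\le z^2/(2g)$. Taking $z=\E M_{u,t}-M_{u,t}$ gives
\[
\E\Big(\frac g2-M_{u,t}\Big)_+\le\frac{\Var M_{u,t}}{2g}\le\frac1{2gm_t}\le\frac1{32N}.
\]
Also $\sum_u\E\beta_{u,t}\le\varepsilon N$ for each $t$. Take expectations in Lemma~\ref{l:progress}, sum over $u$ and $t$, and apply Lemma~\ref{l:potential}. The result is
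\[
\frac g{32}\,N\reg(T)\le\frac{n\log n}{2\eta}+\eta\sigma^2NT+\frac{16\varepsilon NT}g+\frac T{16},
\]
which is the stated bound.\qed

\subsection{Proof of Theorem~\ref{t:upper}}

If $\gamma<1/N$, the bound follows from $\reg(T)\le T$. Otherwise let $k\ge1$ be the smallest integer with $g:=2^{-k}\le\gamma$. Then $k\le J$ and $g\ge\gamma/2$, so $k\le\log_2(2/\gamma)$.

Let $D^*$ be the number of dislikes that copy $k$ would receive in $T$ steps of its own clock, with the same items and randomness. The copies do not interact, so the actual run of copy $k$ is an initial segment of this run. Thus $D_k\le D^*$ at all times up to $T$. Apply Theorem~\ref{t:base} with $\sigma=0$ and $\eta=g/32$. Since $1/g\le2N$, we have $\log n\le C\log(N+T)$, and hence
\[
\E D^*\le C\,\frac{(N+T)\log(N+T)}{\gamma^3}+C\,\frac{\varepsilon NT}{\gamma^2}.
\]

Consider a copy $j$ that is chosen at least once by time $T$. Just before its last such step,
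\[
j^2(D_j+N)\le k^2(D_k+N)\le k^2(D^*+N).
\]
That step adds at most $N$ dislikes. So copy $j$ receives at most $k^2(D^*+N)/j^2$ dislikes in total. Summing over $j$ gives $N\reg(T)\le2k^2(\E D^*+N)$, which proves the theorem.\qed

\section{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:noise}}\label{s:mainproof}

\paragraph*{Theorem~\ref{t:main}.}
Let $\mu^\circ$ be the law of the columns under the model, and let $\gamma$ be the corresponding lower bound in Theorem~\ref{t:margin}. Theorem~\ref{t:upper} gives the upper bound, including the term $K\varepsilon T$, for any $K\ge C\gamma^{-3}\log^2(2/\gamma)$. For class (b), substitute $\gamma=\nu/(6d^2)$. For classes (a) and (c), first use $\log^2(2/\gamma)\le C/\gamma$ and then substitute. This gives the values in the table. The lower bound is Proposition~\ref{p:lower}.\qed

\paragraph*{Corollary~\ref{c:noise}.}
Let $g$ be the lower bound in Theorem~\ref{t:margin}. We may assume $K\ge g^{-3}$. If $g<1/N$, the claim follows from $\reg(T)\le T$. Otherwise run $\base(g,\eta,\rho)$ with
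\[
\eta=(1-2\rho)\min\Big\{\frac g{32},\ \sqrt{\frac{n\log n}{NT}}\Big\}.
\]
By Remark~\ref{r:time} this takes polynomially many arithmetic operations. Put $\Phi=n\log n/(Ng^2)$. Since $\sigma^2\le1/(4(1-2\rho)^2)$ and $T\le n$, Theorem~\ref{t:base} gives
\[
\reg(T)\le\frac{C}{1-2\rho}\big(\Phi+\sqrt{T\Phi}\big).
\]
If $\Phi\le T$, the first term is at most the second. If $\Phi>T$, then $\reg(T)\le T\le\sqrt{T\Phi}$ in any case. Finally, $n\le17(N+T)/g$ and $g\ge1/N$ give $\Phi\le CK(1+T/N)\log(N+T)$.\qed

\end{document}
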